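# Stochastic Second-Order-Cone Complementarity Problems: The Monte Carlo Limit of Expected Residual Minimization and a Polyhedral Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the Monte Carlo approximation of the expected residual minimization (ERM) formulation for affine stochastic second-order-cone complementarity problems, assuming neither coercivity nor existence of solutions. For the natural residual and the Fischer-Burmeister function, we show that the sampled optimal values converge almost surely to the least expected limiting residual along a polynomial curve. This follows from a theorem on all continuous nonnegative semialgebraic integrands. The limit equals the ERM infimum for all square-integrable data if and only if every cone in the product has dimension at most two. In particular, the sampled optimal values of a stochastic linear complementarity problem with square-integrable data are consistent without any $R_0$-type condition. If one cone has dimension at least three, there are bounded data for which every sampled problem has optimal value zero, the ERM infimum is positive, and the true expected residual of sampled near-minimizers tends to infinity. For the natural residual, a gap occurs with skew-symmetric matrices on the product of a half-line with any nonpolyhedral closed convex cone. Polyhedrality also characterizes the solvability of all finite-scenario natural-residual ERM problems, which answers a question of Lin, Luo, Zhang and Zhang. Finally, for bounded data and sample size $N$, a Tikhonov weight $N^{-\gamma}$ restores consistency when $0<\gamma<1$, whereas each $\gamma>1$ fails on some product of second-order cones.

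**Keywords** SSOCCP · ERM formulation · Monte Carlo approximation · polyhedral cone · semialgebraic function · Tikhonov regularization

## 1 Introduction

Let $\mathcal K^\nu:=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{\nu-1}\mid \|x_2\|\le x_1\}$ be the second-order cone (SOC), with $\mathcal K^1=\mathbb R_+$, and let

$$\mathcal K:=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}\subseteq\mathbb R^n. \tag{1}$$

Given random data $\xi=(M,q)\in\mathbb R^{n\times n}\times\mathbb R^n$, the affine stochastic SOC complementarity problem (SSOCCP) asks for $x$ such that, with probability one (w.p.1),

$$x\in\mathcal K,\qquad Mx+q\in\mathcal K^*,\qquad x^T(Mx+q)=0. \tag{2}$$

The cone (1) equals its dual $\mathcal K^*$. We keep the star because some results below hold for every closed convex cone.

Two functions are commonly used to measure the violation of (2) [12]:

$$\phi_{\rm NR}(x,y):=x-\Pi_{\mathcal K}(x-y),\qquad \phi_{\rm FB}(x,y):=x+y-(x^2+y^2)^{1/2}.$$

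The natural residual $\phi_{\rm NR}$ involves only the projection $\Pi_{\mathcal K}$ and is defined for any closed convex cone. The Fischer-Burmeister function $\phi_{\rm FB}$ is defined blockwise on (1), where $x^2:=(\|x\|^2,2x_1x_2)$ and the root is the one in the cone. With $\phi$ either of them, put $\ell(x,\xi):=\|\phi(x,Mx+q)\|^2$. The ERM formulation [5, 15] and its Monte Carlo approximation are

$$v:=\inf_{x\in\mathbb R^n}\theta(x),\qquad \theta(x):=\mathbb E[\ell(x,\xi)], \tag{3}$$

$$v_N:=\inf_{x\in\mathbb R^n}\theta_N(x),\qquad \theta_N(x):=\frac1N\sum_{i=1}^N\ell(x,\xi^i), \tag{4}$$

where $\xi^1,\xi^2,\dots$ are independent copies of $\xi$.

The method rests on two hopes: that the sampled problem has a solution, and that it approximates (3). Chen and Fukushima [5] proved the first for $\phi_{\rm NR}$ on the orthant. Lin, Luo, Zhang and Zhang [15] extended this to (1) with all $n_i\le2$ and left the general case open.

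The second has been studied under conditions that prevent escape to infinity. The convergence theorems of [15] start from an accumulation point of the sampled solutions. The $R_0$-type, monotonicity and coercivity conditions of [5, 6, 10, 21, 23, 24] serve to bound the level sets. The standard theory of sample average approximation likewise concerns accumulation points, compact sets, or convex problems with bounded solution sets [1, 19]. For convex classification losses, minimizers at infinity are treated in [22], but (3) is nonconvex.

In this paper, we determine what (4) computes when no such condition is imposed. For the cone (1) and either function, we prove that

$$\lim_{N\to\infty}v_N=\min_{x(\cdot)\ \text{polynomial}}\ \mathbb E\Big[\lim_{t\to\infty}\ell(x(t),\xi)\Big]\qquad\text{w.p.1}. \tag{5}$$

Thus sampling takes the limit inside the expectation. Whether this changes the value depends on the geometry of the cone.

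**Main Theorem** *For the cone (1), the following statements are equivalent.*

*(a) Every $n_i\le2$, that is, $\mathcal K$ is polyhedral.*

*(b) With $\phi=\phi_{\rm NR}$, $v_N\to v$ w.p.1 for all square-integrable data.*

*(c) With $\phi=\phi_{\rm FB}$, $v_N\to v$ w.p.1 for all square-integrable data.*

*(d) With $\phi=\phi_{\rm NR}$, problem (3) has a solution for all finitely supported data.*

Section 2 proves (5) and the equivalence of (a), (b) and (c), and extends the natural-residual results to general cones. Section 3 treats (d), together with the question on $\phi_{\rm FB}$ in Remark 1 of [15]. Section 4 shows how consistency can be restored, and how much regularization this takes.

Several ingredients are classical. Compactifying the parameter space to study consistency goes back to Wald and Bahadur; see [2]. The expansion of a sequence along a flag of directions is the basic device of astral space [9], and related expansions describe weak infeasibility in SOC programming [16]. The subsequence assertion of Lemma 1 can also be derived from Rosenthal's theorem [18]. Our characterizations of polyhedrality use a theorem of Klee [14] and are in the tradition of [13, 17]. To our knowledge, formula (5), the unconditional consistency theorem and the examples of inconsistency are new.

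Throughout, the data of (2) satisfy $\mathbb E[\|M\|^2+\|q\|^2]<\infty$, and $a_-:=\max\{-a,0\}$. By Moreau's decomposition, $R=\phi_{\rm NR}(x,y)$ satisfies

$$x-R\in\mathcal K,\qquad y-R\in\mathcal K^*,\qquad (x-R)^T(y-R)=0. \tag{6}$$

Moreover, $\phi_{\rm NR}$ is 1-Lipschitz in each argument. On (1), $\phi_{\rm FB}$ is globally Lipschitz [20], and there are constants $c,C>0$ such that [3]

$$c\,\|\phi_{\rm NR}(x,y)\|\le\|\phi_{\rm FB}(x,y)\|\le C\,\|\phi_{\rm NR}(x,y)\|. \tag{7}$$

Both functions are positively homogeneous, and they are semialgebraic when $\mathcal K$ is. For standard facts on semialgebraic sets we refer to [4, 8].

## 2 Monte Carlo approximation of the ERM formulation

### 2.1 The limit of the optimal values

In this subsection, $\ell:\mathbb R^n\times\mathbb R^p\to[0,\infty)$ is any continuous semialgebraic function and $\xi$ is any random vector in $\mathbb R^p$. No moment condition is needed. We define $\theta,\theta_N,v,v_N$ by (3) and (4).

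A function $\ell^*:\mathbb R^p\to[0,\infty]$ is called a *limit residual* if it is the pointwise limit of $\ell(x^k,\cdot)$ for some sequence $\{x^k\}$, bounded or not.

**Lemma 1** *Every sequence $\{x^k\}$ has a subsequence along which $\ell(x^k,\cdot)$ converges pointwise to a limit residual $\ell^*$. There is a semialgebraic curve $x(\cdot)$ with*

$$\ell^*(\omega)=\lim_{t\to\infty}\ell(x(t),\omega)\qquad\text{for all }\omega\in\mathbb R^p.$$

*If $\sqrt{\ell(\cdot,\omega)}$ is Lipschitz for each $\omega$, the curve can be taken polynomial.*

*Proof* The set $\{(x,\omega,c)\mid \ell(x,\omega)>c\}$ is a Boolean combination of sign conditions on finitely many polynomials. Let $D$ bound their degrees, and let $\pi(x)$ be the vector of all monomials in $x$ of degree at most $D$, including $1$.

After passing to a subsequence, there are orthonormal vectors $u_1,\dots,u_r$ such that

$$\pi(x^k)=\sum_{j=1}^r\alpha_j^ku_j,\qquad \alpha_j^k>0,\qquad \alpha_{j+1}^k/\alpha_j^k\to0. \tag{8}$$

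Indeed, we may assume $\pi(x^k)/\|\pi(x^k)\|\to u_1$. The component of $\pi(x^k)$ orthogonal to $u_1$ is then $o(\alpha_1^k)$. If it vanishes infinitely often, we pass to those indices and stop. Otherwise we repeat the argument in $u_1^\perp$.

By (8), each polynomial $a^T\pi(x)$ has an eventually constant sign along $\{x^k\}$. This is the sign of the first nonzero number among $a^Tu_1,\dots,a^Tu_r$, or zero if there is none. Hence, for every $(\omega,c)$, the inequality $\ell(x^k,\omega)>c$ is eventually true or eventually false. It follows that $\ell(x^k,\omega)$ converges in $[0,\infty]$.

For $t\ge1$, let $A_t$ be the set of $x$ such that $\pi(x)=\sum_j\alpha_ju_j$ with all $\alpha_j>0$ and $t\alpha_{j+1}\le\alpha_j$. This is a semialgebraic family, and each $A_t$ is nonempty by (8). So it has a semialgebraic selection $x(t)\in A_t$. Every polynomial of degree at most $D$ has the same eventual sign along $x(t)$ as along $\{x^k\}$. Therefore the two limits of $\ell(\cdot,\omega)$ agree.

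Finally, $x(t)$ has a convergent Puiseux expansion at infinity. Thus $x(t^h)=P(t)+o(1)$ for some positive integer $h$ and some polynomial curve $P$. Under the Lipschitz assumption, $P$ gives the same limit. ∎

Define the truncated and relaxed values by

$$v^{T}:=\inf_x\mathbb E[\min\{\ell(x,\xi),T\}],\qquad \underline v:=\sup_{T>0}v^{T}.$$

Clearly $\underline v\le v$.

**Theorem 1** *Let $\ell$ be continuous, nonnegative and semialgebraic, and let $\xi$ be arbitrary.*

*(i) $\underline v$ is the minimum of $\mathbb E[\ell^*(\xi)]$ over all limit residuals, and this minimum is attained.*

*(ii) $v_N\to\underline v$ w.p.1. For each $c<\underline v$, there are $D,\beta>0$ such that ${\rm Prob}\{v_N\le c\}\le De^{-\beta N}$ for all $N$.*

*(iii) W.p.1, the following holds for every sequence with $\theta_N(x^N)-v_N\to0$. Each of its subsequences has a further subsequence along which $\ell(x^N,\cdot)$ converges pointwise to a limit residual with $\mathbb E[\ell^*(\xi)]=\underline v$.*

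*Proof* (i) If $\ell(x^k,\cdot)\to\ell^*$, bounded convergence gives $\mathbb E[\min\{\ell^*,T\}]\ge v^T$ for every $T$. Hence $\mathbb E[\ell^*]\ge\underline v$.

Conversely, choose $x^k$ with $\mathbb E[\min\{\ell(x^k,\xi),k\}]\le v^k+1/k$, and extract a limit residual $\ell^*$ by Lemma 1. Then $\mathbb E[\min\{\ell^*,T\}]\le\underline v$ for each $T$. Monotone convergence gives $\mathbb E[\ell^*]\le\underline v$.

(ii) For this optimal $\ell^*$ and its generating sequence, we have

$$v_N\le\lim_{k\to\infty}\theta_N(x^k)=\frac1N\sum_{i=1}^N\ell^*(\xi^i).$$

The strong law of large numbers yields $\limsup v_N\le\underline v$ w.p.1.

For the lower bound, consider the sets $\{\omega\mid\ell(x,\omega)>c\}$ with $x$ and $c$ rational. Each is the same Boolean combination of sign conditions on polynomials in $\omega$ of bounded degree. They therefore form a class of finite Vapnik-Chervonenkis dimension $V$. Let $\Delta_N$ be the supremum, over this class, of the absolute difference between empirical and true probability. The Vapnik-Chervonenkis inequality [7, Chapters 12 and 13] states that

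$${\rm Prob}\{\Delta_N>\varepsilon\}\le8(N+1)^Ve^{-N\varepsilon^2/32}. \tag{9}$$

In particular, $\Delta_N\to0$ w.p.1. Integrating over $c\in[0,T]$ and using continuity in $x$, we obtain

$$\mathbb E[\min\{\ell(x,\xi),T\}]\le\theta_N(x)+T\Delta_N\qquad\text{for all }x\text{ and }T. \tag{10}$$

Thus $v_N\ge v^T-T\Delta_N$, and so $\liminf v_N\ge\underline v$ w.p.1. Choosing $T$ with $v^T>c$ and applying (9) gives the exponential bound.

(iii) Work on the event where $\Delta_N\to0$ and $v_N\to\underline v$. Extract $\ell^*$ by Lemma 1. By (10), $\mathbb E[\min\{\ell^*,T\}]\le\underline v$ for each $T$. Now apply monotone convergence and (i). ∎

A semialgebraic function of one variable has a limit at infinity, so every polynomial curve defines a limit residual. Hence Lemma 1 and Theorem 1 prove (5) for the cone (1). They also prove it for $\phi_{\rm NR}$ on every semialgebraic closed convex cone.

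### 2.2 The case of polyhedral cones

To treat both functions at once, we call a map $\psi$ between Euclidean spaces *flat* if it is of one of the following types:

- It is continuous, and its domain is a finite union of polyhedral cones on each of which it is linear.
- Each component is either a linear form or has the form $\varphi(\alpha(z),\beta(z))$, where $\alpha,\beta$ are linear forms and $\varphi(a,b):=a+b-\sqrt{a^2+b^2}$.

Flat maps are semialgebraic, positively homogeneous and Lipschitz.

On a polyhedral cone, $\phi_{\rm NR}$ is flat of the first type. On $\mathcal K^2$, the orthonormal coordinates $(x_1\pm x_2)/\sqrt2$ turn $\phi_{\rm FB}$ into two copies of $\varphi$. Thus $\phi_{\rm FB}$ is flat, up to an isometry, whenever all $n_i\le2$.

**Lemma 2** *Let $\psi$ be flat and $L$-Lipschitz. Let $z(t)=t^De+\tilde z(t)$, where $D\ge1$ and $\tilde z$ is a polynomial curve of degree less than $D$. Suppose that $\psi(z(t))$ is bounded as $t\to\infty$. Then $\psi(e)=0$, and*

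$$\psi_e(z):=\lim_{s\to\infty}\psi(se+z)$$

*exists for every $z$. The map $\psi_e$ is flat and $L$-Lipschitz, and $\psi(z(t))-\psi_e(\tilde z(t))\to0$.*

*Proof* By homogeneity, $\psi(e)=\lim_{t\to\infty}\psi(z(t))/t^D=0$.

Suppose that $\psi$ is of the first type. Its directional derivative $\psi'(e;\cdot)$ is of the same type, and there is $\delta>0$ such that $\psi(e+h)=\psi'(e;h)$ for $\|h\|\le\delta$. Hence $\psi(se+z)=\psi'(e;z)$ whenever $\|z\|\le\delta s$. Since $\tilde z(t)=o(t^D)$, the assertions hold with $\psi_e=\psi'(e;\cdot)$.

For the second type we argue componentwise. A linear component vanishes at $e$ and is unchanged by the shift. So is a component $\varphi(\alpha,\beta)$ with $\alpha(e)=\beta(e)=0$.

In the remaining case, $\varphi(\alpha(e),\beta(e))=0$ allows us to assume $\alpha(e)>0=\beta(e)$. We have $\varphi(a,b)-b\to0$ as $a\to\infty$, uniformly for bounded $b$. So the limiting component is the linear form $\beta$. Along the curve, $\alpha(z(t))\to\infty$, while $\min\{\alpha(z(t)),\beta(z(t))\}$ is bounded by (7). Hence $\beta(z(t))=\beta(\tilde z(t))$ is bounded, and the last assertion follows.

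In both cases, $\psi_e$ is $L$-Lipschitz as a pointwise limit of $L$-Lipschitz maps. ∎

**Theorem 2** *Let $\psi$ be flat, let $\xi=(A,b)$ satisfy $\mathbb E[\|A\|^2+\|b\|^2]<\infty$, and let $\ell(x,\xi)=\|\psi(Ax+b)\|^2$. Then $\underline v=v$, and hence $v_N\to v$ w.p.1. If $\xi$ is bounded, then for every $\varepsilon>0$ there are $D(\varepsilon),\beta(\varepsilon)>0$ such that*

$${\rm Prob}\{|v_N-v|\ge\varepsilon\}\le D(\varepsilon)e^{-N\beta(\varepsilon)}.$$

*In particular, these conclusions hold for (3) with $\phi_{\rm NR}$ on any polyhedral cone, and with $\phi_{\rm FB}$ when all $n_i\le2$.*

*Proof* By Lemma 1 and Theorem 1, there is a polynomial curve $x(t)=\sum_{j=0}^Dt^jd_j$ whose limit residual satisfies $\mathbb E[\ell^*]=\underline v\le v<\infty$. Put

$$e_0:=Ad_0+b,\qquad e_j:=Ad_j\quad(1\le j\le D).$$

These are square-integrable random vectors, and $\psi(\sum_jt^je_j)$ is bounded as $t\to\infty$ w.p.1.

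Let $L$ be a Lipschitz constant of $\psi$. Set $\psi^D:=\psi$ and $\psi^{j-1}:=(\psi^j)_{e_j}$ for $j=D,\dots,1$. Repeated use of Lemma 2 shows that, w.p.1, these maps are well defined, flat and $L$-Lipschitz, and that

$$\psi^j(e_j)=0\quad(j\ge1),\qquad \|\psi^0(e_0)\|^2=\ell^*(\xi).$$

They depend measurably on $\xi$, since they are iterated pointwise limits. Define

$$G_j(s_1,\dots,s_j):=\mathbb E\Big[\big\|\psi^j\big(e_0+\textstyle\sum_{i=1}^js_ie_i\big)\big\|^2\Big].$$

Then $G_D(s)=\theta(d_0+\sum_is_id_i)$ and $G_0=\underline v$.

For $s_j\ge0$ we have $\psi^j(s_je_j)=0$, and so

$$\big\|\psi^j\big(e_0+\textstyle\sum_{i=1}^js_ie_i\big)\big\|\le L\big\|e_0+\sum_{i=1}^{j-1}s_ie_i\big\|.$$

The right-hand side is square-integrable and does not depend on $s_j$. By dominated convergence, $G_j(s_1,\dots,s_j)\to G_{j-1}(s_1,\dots,s_{j-1})$ as $s_j\to\infty$. Consequently,

$$v\le\inf G_D\le\inf G_{D-1}\le\cdots\le G_0=\underline v.$$

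The lower deviation bound is now Theorem 1(ii). For the upper one, fix $x$ with $\theta(x)<v+\varepsilon/2$, and apply Hoeffding's inequality to $\theta_N(x)\ge v_N$.

The last assertion follows by taking $Ax+b=(x,Mx+q)$. ∎

The proof works because the scales $t,t^2,\dots,t^D$ can be sent to infinity one at a time. A curved boundary can tie these scales together, and this is the source of the examples below.

### 2.3 The case of nonpolyhedral cones

All our examples have the following property:

$$\ell(x^k,\xi)\to0\ \text{ w.p.1}\quad\Longrightarrow\quad\theta(x^k)\to\infty. \tag{11}$$

**Lemma 3** *Property (11) implies $v>0$. Suppose in addition that $\mathcal K$ is semialgebraic and that $v_N=0$ for all $N$ w.p.1. Then, w.p.1, every sequence with $\theta_N(x^N)\to0$ satisfies $\theta(x^N)\to\infty$.*

*Proof* If $\theta(x^k)\to0$, then $\ell(x^k,\xi)\to0$ w.p.1 along a subsequence, contradicting (11).

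Under the additional assumptions, $\underline v=0$ by Theorem 1(ii). By Theorem 1(iii), each subsequence of $\{x^N\}$ has a further subsequence to which (11) applies. ∎

We identify $\mathcal K^3$ with the cone of positive semidefinite $2\times2$ matrices through the isometry

$$(x_1,x_2,x_3)\mapsto\frac1{\sqrt2}\begin{bmatrix}x_1+x_2&x_3\\x_3&x_1-x_2\end{bmatrix},$$

and we write

$$X=\begin{bmatrix}a&b\\b&c\end{bmatrix},\qquad {\rm adj}\,X=\begin{bmatrix}c&-b\\-b&a\end{bmatrix}.$$

Suppose that $\phi_{\rm NR}(X,Y)\to0$ along a sequence on which $Y$ stays away from zero. By (6), $X-R$ is eventually positive semidefinite and orthogonal to a nonzero positive semidefinite matrix. It is therefore singular, so that

$$(b+o(1))^2=(a+o(1))(c+o(1)). \tag{12}$$

**Theorem 3** *Let $\mathcal K$ be as in (1) with some $n_i\ge3$, and let $\phi$ be $\phi_{\rm NR}$ or $\phi_{\rm FB}$. There are bounded data such that $v>0$, while w.p.1*

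- *$v_N=0$ for every $N$;*
- *$\theta(x^N)\to\infty$ for every sequence with $\theta_N(x^N)\to0$.*

*Proof* By (7), it suffices to treat $\phi_{\rm NR}$. First let $\mathcal K=\mathcal K^3$. Let $\mu$ be uniform on $[0,1]$, and let the affine map $X\mapsto Y$ be, with probability $1/4$ each,

$$Y=\sigma(c-1)I\quad(\sigma=\pm1),\qquad Y=\mu\,{\rm adj}\,X+\sigma\begin{bmatrix}0&1\\1&-b\end{bmatrix}\quad(\sigma=\pm1). \tag{13}$$

Consider the matrices

$$X_s:=\begin{bmatrix}s^2&s\\s&1\end{bmatrix},\qquad s>0.$$

At $X_s$, the first two maps give $Y=0$, so their residual vanishes. The other two give

$$Y=\Big(\mu-\frac\sigma s\Big){\rm adj}\,X_s+\frac\sigma s\begin{bmatrix}1&0\\0&0\end{bmatrix}.$$

If $s\ge1/\mu$, the first term is complementary to $X_s$, so the residual is at most $1/s$. Every sampled $\mu$ is positive w.p.1. Letting $s\to\infty$ gives $v_N=0$.

We now verify (11). Take a sequence, whose index we suppress, along which the residual tends to zero w.p.1. By (6), the first two maps force $c\to1$. For almost every $\mu>0$, the other maps have $Y_{11}=\mu c\to\mu$. Hence (12) holds.

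Suppose that $a$ is bounded along a subsequence. Then so is $X$, and an accumulation point solves almost every scenario. At this point $Y\succeq0$ for almost every $\mu$. Letting $\mu\downarrow0$ in (13) produces a positive semidefinite matrix of determinant $-1$, which is impossible. Since $a\ge-o(1)$ by (6), we conclude that $a\to\infty$. Then (12) gives $|b|\sim\sqrt a$.

By (6), the residual is at least $(Y_{22})_-$. Choosing $\sigma={\rm sign}\,b$, we obtain eventually

$$\theta(X)\ge\frac14\int_0^1(\mu a-|b|)_-^2\,d\mu=\frac{|b|^3}{12a}\to\infty.$$

This proves (11).

For general $\mathcal K$, assume $n_1\ge3$ and write $x=(\tilde x,x')$ with $\tilde x\in\mathbb R^3$. Let $y=(\tilde y,x')$, where $\tilde y$ is given by (13). Then $x-y=(\tilde x-\tilde y,0)$, and hence

$$\phi_{\rm NR}(x,y)=(\phi_{\rm NR}(\tilde x,\tilde y),x').$$

Both $v_N=0$ and (11) persist. Lemma 3 completes the proof. ∎

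The maps (13) are not monotone. We next show that monotonicity does not remove the gap in general, and that roundness of the cone plays no role. We use Klee's theorem [14, Section 4]: a compact convex set of dimension at least two is a polytope if all its two-dimensional sections through a fixed relative interior point are polygons.

**Lemma 4** *Let $\mathcal C$ be a nonpolyhedral closed convex cone. There exist a three-dimensional subspace $E\subseteq{\rm span}\,\mathcal C$ with linear coordinates $(t,s,r)$, and a continuous convex function $g:[0,1]\to[0,1)$ with*

$$g(0)=0,\qquad g(u)>0\ \ (u>0),\qquad g(u)/u\to0\ \ (u\downarrow0),$$

*such that:*

*(a) $w:=(1,0,1)$ lies in the relative interior ${\rm ri}\,\mathcal C$;*

*(b) no point of $\mathcal C\cap E$ has $r=0<s$;*

*(c) if $t>0$, $0\le s\le t$ and $r\le t$, then $(t,s,r)\in\mathcal C$ if and only if $r\ge t\,g(s/t)$.*

*Proof* Splitting off the lineality space leaves a pointed cone whose compact base is not a polytope. By Klee's theorem, this base has a nonpolygonal planar section $S$ through a relative interior point. Let $E:={\rm span}\,S$. Then $\mathcal C\cap E$ is generated by $S$, and $E$ meets ${\rm ri}\,\mathcal C$.

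The extreme points of $S$ accumulate at a boundary point. Choose affine coordinates $(u,h)$ in the plane of $S$ so that this point is the origin and $(0,1)$ is interior to $S$. Near the origin, the boundary of $S$ is the graph of the convex function

$$g(u):=\min\{h\mid(u,h)\in S\},\qquad g(0)=0.$$

Reflect $u$, if necessary, so that extreme points accumulate from the right. Then shear the coordinates so that $g'(0+)=0$. Finally, rescale $u$ so that $[0,1]\times\{1\}$ is interior to $S$.

The function $g$ is not affine on any interval $[0,\varepsilon]$, so it is positive on $(0,1]$. Homogenizing by $(u,h)=(s/t,r/t)$ gives (a) and (c). If (b) failed, $S$ would contain $(u,0)$ for all small $u>0$, contradicting $g(u)>0$. ∎

We extend $t,s,r$ to linear forms on the ambient space by letting them vanish on $E^\perp$.

**Theorem 4** *Let $\mathcal C$ be any nonpolyhedral closed convex cone, let $\mathcal K=\mathcal C\times\mathbb R_+$, and let $\phi=\phi_{\rm NR}$. There are bounded data, with $M$ skew-symmetric in every scenario, such that $v>0$ and $v_N=0$ for every $N$ w.p.1.*

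*Proof* For $0<u\le1$, let $x_u\in E$ have the coordinates

$$(t,s,r)=\big(1/g(u),\ u/g(u),\ 1\big).$$

By Lemma 4(c), $x_u\in\mathcal C\setminus{\rm ri}\,\mathcal C$. Choose a unit vector $y_u\in\mathcal C^*\cap{\rm span}\,\mathcal C$ with $x_u^Ty_u=0$. Along some sequence $u\downarrow0$, we have $y_u\to e$. The limit is a nonzero vector of $\mathcal C^*\cap{\rm span}\,\mathcal C$, so $e^Tw>0$ by Lemma 4(a).

Consider the Karush-Kuhn-Tucker system of the problem

$$\min\ e^Tx\quad\text{s.t.}\quad a^Tx\ge\beta,\ \ x\in\mathcal C.$$

In the variables $(x,\lambda)$, it has the form (2) with

$$M=\begin{bmatrix}0&-a\\a^T&0\end{bmatrix},\qquad q=\begin{bmatrix}e\\-\beta\end{bmatrix}.$$

Let the random inequality $a^Tx\ge\beta$ be, with positive probability, each of the following:

$$0\ge0,\qquad \pm h_i^Tx\ge0,\qquad \pm(r-1)\ge0,\qquad s\ge1,\qquad \mu t-s\ge0.$$

Here $\{h_i\}$ is a basis of $E^\perp$, and $\mu\in(0,1/4]$ has the law

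$${\rm Prob}\{\mu\le u/4\}=\frac{g(u)}{u\,g(1)},\qquad0<u\le1.$$

This defines a distribution, because $g(u)/u$ is continuous, nondecreasing and tends to zero at the origin.

For any finite sample, $x_u$ satisfies all the sampled inequalities once $u$ is small. The residual at $(x_u,0)$ is then at most $\|e-y_u\|$. Hence $v_N=0$.

To verify (11), take a sequence $(x,\lambda)$ along which the residual tends to zero w.p.1. The residual is at least $(a^Tx-\beta)_-$. Therefore

$${\rm dist}(x,E)\to0,\qquad r\to1,\qquad \liminf s\ge1,$$

and $s\le\mu t+o(1)$ for almost every $\mu$. Since $\mu$ takes arbitrarily small values, $t\to\infty$ and $s/t\to0$.

In the scenario $0\ge0$, we have $\phi_{\rm NR}(x,e)\to0$. By (6), there are orthogonal vectors $x'\in\mathcal C$ and $y'\in\mathcal C^*$ with $x'-x\to0$ and $y'\to e$. Thus

$$(\Pi_Ex-w/2)^Ty'\to-e^Tw/2<0.$$

It follows that $(t-\tfrac12,s,r-\tfrac12)\notin\mathcal C$ eventually. Put $u:=s/(t-\tfrac12)$, which is positive and tends to zero. Lemma 4(c) gives

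$$s\,\frac{g(u)}u=\big(t-\tfrac12\big)g(u)>r-\tfrac12\ge\tfrac13.$$

In particular, $s\to\infty$. If $\mu\le u/4$ and $t\ge1$, then $\mu t\le s/2$. Hence

$$\mathbb E[(\mu t-s)_-^2]\ge\frac{s^2}4\cdot\frac{g(u)}{u\,g(1)}\ge\frac s{12}\to\infty.$$

This proves (11), and Lemma 3 gives $v>0$. ∎

By Theorems 2 and 4, a closed convex cone $\mathcal C$ is polyhedral if and only if the natural-residual approximation on $\mathcal C\times\mathbb R_+$ is consistent for all square-integrable data.

*Remark 1* On the cone (1), the gap requires a random matrix. Suppose that $M$ is deterministic, and let $\{x^k\}$ generate an optimal limit residual. This residual is finite for some $q$, so $\|\phi(x^k,Mx^k)\|$ is bounded. Hence $\ell(x^k,\xi)\le C(1+\|q\|)^2$ for some constant $C$. Dominated convergence gives $v=\underline v$.

## 3 Comparison between $\phi_{\rm NR}$ and $\phi_{\rm FB}$

On the cone (1), the two functions are consistent under the same condition. They differ with respect to existence of solutions. Besides (3), we consider the model with a slack variable from Remark 1 of [15]:

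$$\min_{(x,y)}\ \mathbb E[\|y-Mx-q\|^2]+\|\phi(x,y)\|^2. \tag{14}$$

**Theorem 5** *(i) Let $\mathcal K$ be a closed convex cone and $\phi=\phi_{\rm NR}$. If $\mathcal K$ is polyhedral, then (3) has a solution for all finitely supported data, and (14) has a solution for all square-integrable data. If $\mathcal K$ is not polyhedral, there are a deterministic symmetric positive semidefinite $M$ and a deterministic $q$ for which neither problem has a solution.*

*(ii) For every cone (1), there are deterministic data for which (14) with $\phi=\phi_{\rm FB}$ has no solution.*

*Proof* (i) The positive part uses the argument of [5, 15]. Each objective is nonnegative and is quadratic on each of finitely many polyhedra covering the space. By the Frank-Wolfe theorem [11], it attains its infimum on each of them.

Suppose that $\mathcal K$ is not polyhedral, and apply Lemma 4 to it. Put

$$Bx:=(\Pi_{E^\perp}x,\ s(x),\ r(x)),\qquad b:=(0,1,0).$$

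By Lemma 4(b), $b\notin B\mathcal K$. By Lemma 4(c), the points $x^u:=(1/u,\,1,\,g(u)/u)\in E$ lie in $\mathcal K$, and $Bx^u\to b$ as $u\downarrow0$.

Take $M:=B^TB$ and $q:=-B^Tb$. Then $Mx^u+q\to0$. The objective of (3) at $x^u$ and that of (14) at $(x^u,0)$ both tend to zero. A solution of either problem would therefore solve (2). But (2) is the optimality condition for minimizing $\|Bx-b\|^2$ over $\mathcal K$, and this infimum is zero and unattained.

(ii) Let $M=0$, and let each block of $q$ be $-e$, where $e:=(1,0,\dots,0)$. The problem separates, so consider one block.

The function $h(p):=p_1+\sqrt{p_1^2-\|p_2\|^2}$ is concave and positively homogeneous on $\mathcal K^\nu$, and hence superadditive. Also, $h(x^2)=2\max\{x_1^2,\|x_2\|^2\}$ for every $x$. Thus $z:=(x^2+y^2)^{1/2}$ satisfies

$$z_1^2=\tfrac12h(x^2+y^2)\ge x_1^2+y_1^2.$$

If $y_1<0$, it follows that $\|\phi_{\rm FB}(x,y)\|\ge z_1-x_1-y_1>-y_1$. The objective then strictly exceeds $(y_1+1)^2+y_1^2\ge1/2$. If $y_1\ge0$, the objective is at least $1$. Along $(x,y)=(te,-e/2)$ with $t\to\infty$, it tends to $1/2$. So the infimum is not attained. ∎

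Part (i) shows that the restriction $n_i\le2$ in Theorem 5 of [15] cannot be relaxed. Part (ii) answers the question in Remark 1 of that paper in the negative. Theorems 2, 3 and 5 together prove the Main Theorem.

## 4 Applications

We now examine two ways of obtaining a consistent method on nonpolyhedral cones.

### 4.1 Regularized approximation

For $\rho_N>0$, let $x^N$ be a minimizer of the coercive problem

$$w_N:=\min_x\ \theta_N(x)+\rho_N\|x\|^2. \tag{15}$$

The positive half of the next theorem is a covering argument of a standard kind. The negative half shows that the resulting exponent is the best possible over products of second-order cones.

**Theorem 6** *(i) Let the data be bounded. Take $\phi_{\rm NR}$ on any closed convex cone, or $\phi_{\rm FB}$ on (1). If $\rho_N\to0$ and $N\rho_N/\log N\to\infty$, then $w_N\to v$ and $\theta(x^N)\to v$ w.p.1.*

*(ii) For every $\gamma>1$, there are an integer $m$ and bounded data on $(\mathcal K^3)^m\times\mathbb R_+$ with the following properties, for both $\phi_{\rm NR}$ and $\phi_{\rm FB}$. The value $v$ is positive, and w.p.1 every finite sample has an exact common solution of (2). If $0<\rho_N\le N^{-\gamma}$, then $w_N\to0$ and $\theta(x^N)\to\infty$ w.p.1.*

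*Proof* (i) Choose $L$ such that, throughout the support of $\xi$, the function $\sqrt{\ell(\cdot,\xi)}$ is $L$-Lipschitz and $\ell(0,\xi)\le L^2$. Then $\sqrt\theta$ and $\sqrt{\theta_N}$ are $L$-Lipschitz. Moreover, $w_N\le L^2$ and $\|x^N\|\le R_N:=L/\sqrt{\rho_N}$. On the ball of radius $R_N$, we have

$$\ell\le U_N:=L^2(1+R_N)^2=O(1/\rho_N).$$

Fix $\eta\in(0,1)$. The ball has an $\eta$-net with at most $(1+2R_N/\eta)^n$ points, a number bounded by a polynomial in $N$. At a net point with $\theta(x)\ge\eta^2$, the multiplicative Chernoff bound gives

$${\rm Prob}\{\theta_N(x)\le(1-\eta)\theta(x)\}\le\exp\Big(-\frac{\eta^2N\theta(x)}{2U_N}\Big)\le\exp\Big(-\frac{\eta^4N}{2U_N}\Big).$$

Since $N\rho_N/\log N\to\infty$, these probabilities are summable over the net points and over $N$. By the Borel-Cantelli lemma and the Lipschitz property, w.p.1 and for all large $N$,

$$\sqrt{\theta(x^N)}\le(L+1)\eta+\frac{\sqrt{\theta_N(x^N)}+L\eta}{\sqrt{1-\eta}}.$$

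Letting $\eta\downarrow0$ along a sequence gives

$$\limsup_{N\to\infty}\Big(\sqrt{\theta(x^N)}-\sqrt{\theta_N(x^N)}\Big)\le0.$$

The strong law of large numbers, applied at the points of a fixed minimizing sequence of $\theta$, gives $\limsup w_N\le v$. Since $v\le\theta(x^N)$ and $\theta_N(x^N)\le w_N$, the assertions follow.

(ii) By (7), it suffices to verify the relevant estimates for $\phi_{\rm NR}$. Choose $m\ge1$ so that $\kappa:=2^{m+1}-3$ satisfies $2^{m+1}/\kappa<\gamma$.

The variables are matrices $X_j$ with entries $a_j,b_j,c_j$ for $1\le j\le m$, and a scalar $\lambda$. In every scenario, let $Y_j={\rm adj}\,X_j$. Let the scalar function paired with $\lambda$ be, with positive probability, each of the following:

$$\pm(c_1-1),\qquad\pm(a_j-a_1)\ \ (j\ge2),\qquad\pm(b_j-c_{j+1})\ \ (j<m),\qquad b_m-1,\qquad\mu a_1-b_m.$$

Here ${\rm Prob}\{\mu\le u\}=u^\kappa$ for $0\le u\le1$.

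For $t\ge1$, consider the point $x(t)$ given by

$$a_j=t,\qquad b_j=t^{1-2^{-j}},\qquad c_j=t^{1-2^{1-j}},\qquad\lambda=0.$$

Each $X_j$ is positive semidefinite and singular, so it is complementary to ${\rm adj}\,X_j$. Thus $x(t)$ solves every scenario except those of the last kind with $\mu<t^{-2^{-m}}$. Also, $\|x(t)\|=O(t)$.

Fix $\varepsilon>0$ with $(1+\varepsilon)2^{m+1}/\kappa<\gamma$. By the Borel-Cantelli lemma, w.p.1 there is $\delta\in(0,1]$ such that

$$\mu^i\ge\delta\,i^{-(1+\varepsilon)/\kappa}$$

whenever the $i$th sample is of the last kind. Hence the first $N$ samples have the exact common solution $x(t_N)$, where

$$t_N:=\big(N^{(1+\varepsilon)/\kappa}/\delta\big)^{2^m}.$$

Since $t_N^2=o(N^\gamma)$, we obtain $v_N=0$ and $w_N\to0$.

It remains to verify (11). Take a sequence along which the residual tends to zero w.p.1, and put $t:=a_1$. As in the proof of Theorem 4, the linear inequalities hold up to $o(1)$, and they force $t\to\infty$.

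Each $Y_j$ has the entry $a_j=t+o(1)$, so (12) holds in every block. We also have $b_j\ge-o(1)$. For $j<m$, this follows from $b_j=c_{j+1}+o(1)$ and (6). For $j=m$, it follows from $b_m\ge1-o(1)$. Starting from $c_1\to1$, induction on $j$ now gives

$$b_j\sim t^{1-2^{-j}},\qquad 1\le j\le m.$$

Therefore, eventually,

$$\mathbb E[(\mu t-b_m)_-^2]\ge\Big(\frac{b_m}2\Big)^2\Big(\frac{b_m}{2t}\Big)^\kappa\sim2^{-2-\kappa}\,t^{2^{-m}}\to\infty.$$

This proves (11). Since $\theta_N(x^N)\le w_N\to0$, Lemma 3 gives the remaining assertions. ∎

*Remark 2* In part (ii), the sampled problems have exact solutions. Hence $v_N=0<v$ for every complementarity function whose norm dominates a positive multiple of $\|\phi_{\rm NR}\|$. No such function can remove the gap.

### 4.2 The model with slack variables

The principal model of [15] keeps the random data outside the complementarity function:

$$\Theta(x,y,z):=\mathbb E[\|F(x,y,z,\xi)\|^2]+\|\phi(x,y)\|^2. \tag{16}$$

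Problem (14) is a special case. Let $\Theta_N$ denote the sample average version of $\Theta$. For polynomial $F$, this model is free of the gap.

**Proposition 1** *Suppose that $F$ is a polynomial in $(x,y,z)$ of bounded degree with square-integrable random coefficients. For any cone and any function $\phi$, there are random numbers $\varepsilon_N\to0$ w.p.1 such that*

$$(1-\varepsilon_N)\Theta\le\Theta_N\le(1+\varepsilon_N)\Theta\qquad\text{on the whole space}.$$

*Consequently, w.p.1, $\inf\Theta_N\to\inf\Theta$, and $\Theta$ tends to its infimum along every sequence whose optimality error for $\Theta_N$ tends to zero.*

*Proof* Write $F=A(\xi)\pi(x,y,z)$, where $\pi$ is a vector of monomials. The first term of (16) is $\pi^T\Sigma\pi$ with $\Sigma:=\mathbb E[A^TA]$. Its sampled version is $\pi^T\Sigma_N\pi$, where $\Sigma_N$ is the corresponding sample mean.

W.p.1, every sampled matrix $A$ vanishes on $\ker\Sigma$, and $\Sigma_N\to\Sigma$. Since $\Sigma$ is positive definite on its range, it follows that

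$$(1-\varepsilon_N)\Sigma\preceq\Sigma_N\preceq(1+\varepsilon_N)\Sigma,\qquad\varepsilon_N\to0.$$

Adding the common nonnegative term $\|\phi(x,y)\|^2$ proves the inequalities, and the consequences are immediate. ∎

Thus the two ERM models proposed in [15] for the affine problem behave differently under sampling. Model (14) is consistent on every cone (1), whereas model (3) is consistent for all square-integrable data only when every $n_i\le2$.

## 5 Conclusions

We have identified the almost sure limit of the sampled optimal values for every continuous nonnegative semialgebraic integrand. For the affine SSOCCP, this limit is attained along a polynomial curve. It equals the ERM infimum for all square-integrable data exactly when the cone is polyhedral. The same condition characterizes the solvability of all finite-scenario natural-residual problems. On other cones, consistency can be recovered by regularization when the data are bounded, or by using the model with slack variables.

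These results concern optimal values and approximate global minimizers, and do not address stationary points. We have not determined whether the half-line in Theorem 4 can be omitted for an arbitrary nonpolyhedral cone; Theorem 3 shows that it can for the cones (1) if skew-symmetry is not required. The borderline weight $\rho_N=1/N$ in Theorem 6 also remains open.
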